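\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Randomly Damped Newton-Type Proximal Gradient Method Has Polynomial Iteration Complexity on Convex Polynomial Problems of Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-type proximal gradient method for composite multi-objective optimization is known to converge when the smooth parts of the objectives are strongly convex. Here the smooth parts are arbitrary convex polynomials of degree at most $p$, whose Hessians may be singular, and the nonsmooth parts are arbitrary closed convex functions. The Newton direction is not regularized. The Armijo step length is multiplied by a random number whose reciprocal has an arcsine distribution. We assume that the initial level set is bounded and that each Hessian has its maximal rank at the initial point, as it does at almost every point. For fixed $p$, the expected number of iterations needed to reduce the Pareto merit function to $\epsilon$ is polynomial in the number $n$ of variables, the number of objectives, $\log\kappa$ and $\log(\Delta/\epsilon)$. Here $\Delta$ bounds the possible decrease of each objective, and $\kappa$ is a condition number whose denominator is taken at the initial point only. For one objective the bound is $O(n\log\kappa+n^{O(p^3)}\log(2\Delta/\epsilon))$. This case includes the classical Newton direction.
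\end{abstract}

\noindent{\bf AMS classification:} 90C25; 90C29; 49M15; 90C60

\section{Introduction}

Descent methods for multi-objective optimization lower all objectives at once and need no weights fixed in advance. A Newton method of this kind was given by Fliege et al.\ (\cite{fgs}), and a proximal gradient method by Tanabe et al.\ (\cite{tfy1}). Ansary (\cite{ansary}) extended the proximal Newton method of Lee et al.\ (\cite{lss}) to several objectives $F_j=f_j+g_j$. Global convergence is proved there for strongly convex $f_j$ with Lipschitz gradients. Chen et al.\ (\cite{chen}) added local quadratic convergence, again under strong convexity. However, the first test problem in \cite{ansary} already has $f_1(x)=x_1^4+x_2^4$, which is not strongly convex. This raises the question of how many iterations the method needs when Hessians can degenerate.

The question is difficult even for one smooth objective. Newton's method with a line search can converge to a non-stationary point (\cite{masc}), and this can happen for a strictly convex function (\cite{jt}). The standard global bounds assume self-concordance (\cite{nn}) or stability of the Hessian (\cite{ksj}). Both conditions fail for $x^4$ on a neighbourhood of the origin. The usual remedy is to regularize the subproblem (\cite{np,mish}). For smooth convex multi-objective problems, Wu et al.\ (\cite{wwh}) recently obtained the rate $o(1/k^2)$ in this way. They also showed that the exponent $2$ cannot be improved uniformly for their method.

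Convex polynomials are a natural class on which to ask for more. Nesterov (\cite{quartic}) proved a linear rate for convex quartics, using a quartic regularization. Slot et al.\ (\cite{ssw}) showed that the ellipsoid method approximately minimizes convex polynomials over polyhedra in polynomial time. We know of no published polynomial bound for an unregularized Newton method on this class, even for one quartic objective.

In this paper we prove such a bound for every fixed degree $p$. We keep the subproblem and the Armijo search of \cite{ansary}, and multiply the accepted step by a random factor. This factor is computed from $p$ and the accepted step length alone. The initial level set must be bounded, and the Hessians must have maximal rank at the initial point. For one objective the expected number of iterations is
$$O\big(n\log\kappa+n^{O(p^3)}\log(2\Delta/\epsilon)\big),$$
with $\kappa$ and $\Delta$ as defined in Section \ref{secpre}. Thus the factor in front of the last logarithm does not depend on the coefficients or on the nonsmooth term. For $m$ objectives the bound is multiplied by $(m(1+\log\rho))^{O(p)}$, where $\rho\le\Delta/\epsilon$ measures the trade-off between the objectives. The power of $n$ is large, and the bound does not compete with cutting plane methods. It shows that step lengths alone can give Newton's method a polynomial worst-case guarantee on this class.

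The proof uses a potential that measures the size of the Taylor polynomial of $f_j$ up to linear changes of variables. The random factor is chosen so that no step can lower this potential much in expectation, while a very short step must raise it. Several ingredients come from elsewhere. Arcsine distributed reciprocal step lengths were used to accelerate gradient descent by Kalousek (\cite{kal}) and by Altschuler and Parrilo (\cite{ap}). The potential is of Kempf--Ness type (\cite{kn}; see also \cite{gress}). Its sub-mean value property is a version of Kiselman's minimum principle (\cite{kis}), and the use of spectral factorization to prove it is familiar from complex interpolation (\cite{cs}). The main new estimate is the strict gain in Theorem \ref{gain}.

Section \ref{secpre} fixes the notation. The random step and the potential are studied in Section \ref{secmeth}. Section \ref{secalg} states the algorithm and proves the bound. Section \ref{secex} contains two examples.

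\section{Preliminaries}\label{secpre}

Let $\Lambda_m=\{1,\dots,m\}$ and consider
$$(MOP):\quad \min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j .$$
Each $f_j$ is a convex polynomial of degree at most $p$, where $p\ge2$. Each $g_j:\R^n\to(-\infty,\infty]$ is closed, convex and finite at the initial point $x^0$. Convex constraints are therefore allowed. Vectors are compared componentwise. We assume throughout that
$$M=\{x: F(x)\le F(x^0)\}$$
lies in a closed ball $\mathcal B$ with centre $x^0$ and radius $R_0>0$.

Progress is measured by the merit function of \cite{tfy2},
$$u(x)=\sup_y\min_{j\in\Lambda_m}\big(F_j(x)-F_j(y)\big),\qquad x\in M .$$
It is nonnegative and lower semicontinuous, and it vanishes exactly at the weakly efficient points. For $m=1$ it is the optimality gap. For $0<\epsilon<u(x^0)$ put
\begin{align*}
\Delta&=\max_{j}\max_{y\in M}\big(F_j(x^0)-F_j(y)\big),\\
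\rho&=\sup\Big\{\frac{F_j(x)-F_j(y)}{u(x)}:\ j\in\Lambda_m,\ x\in M,\ u(x)>\epsilon,\ F(y)\le F(x)\Big\}.
\end{align*}
Then $u(x^0)\le\Delta$ and $1\le\rho\le\Delta/\epsilon$. If $m=1$, then $\rho=1$.

Let $N_j=\{e:\nabla^2f_j(x)e=0\mbox{ for all }x\}$. Up to a linear function, $f_j$ depends only on the orthogonal projection of $x$ onto $N_j^\perp$.

\begin{definition}
A point $x$ is {\it regular} if $\ker\nabla^2f_j(x)=N_j$ for every $j\in\Lambda_m$.
\end{definition}

The Hessian determinant of the restriction of $f_j$ to $N_j^\perp$ is not the zero polynomial (see \cite[Section 2.1]{ssw}). So almost every point of $\R^n$ is regular, and the regular points are those at which all the Hessians have maximal rank. For each non-affine $f_j$, let $L_j=\max_{\mathcal B}\|\nabla^2f_j\|$ and let $\sigma_j$ be the smallest nonzero eigenvalue of $\nabla^2f_j(x^0)$. Put
$$\kappa=\max_j L_j/\sigma_j,$$
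with $\kappa=1$ if all $f_j$ are affine. No lower bound on the Hessians is assumed away from $x^0$.

The line search has parameters $\beta,r\in(0,1)$. The letters $C$ and $c$ denote positive constants that depend only on $p,\beta,r$ and may change from line to line. For a convex polynomial $f$ we write
$$D_x(s)=f(x+s)-f(x)-\nabla f(x)^Ts,$$
and we write $D_{j,x}$ when $f=f_j$. Part (a) of the next lemma appears with an explicit constant in \cite{acz}.

\begin{lemma}\label{poly}
Let $f$ be a convex polynomial of degree at most $p$. For all $x,s$ and $|\lambda|\ge1$,
\begin{enumerate}
\item[(a)] $s^T\nabla^2f(x)s\le C D_x(s)$;
\item[(b)] $D_x(\lambda s)\le C|\lambda|^pD_x(s)$;
\item[(c)] $D_x(s)\le C\big(\frac12f(x)+\frac12f(x+s)-f(x+\frac s2)\big)$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof:} The polynomial $\psi(\tau)=s^T\nabla^2f(x+\tau s)s$ is nonnegative and has degree at most $p-2$. We have $D_x(s)=\int_0^1(1-\tau)|\psi|\,d\tau$, and the bracket in (c) equals $\frac12\int_0^1\min\{\tau,1-\tau\}|\psi|\,d\tau$. Both integrals are norms on the polynomials of degree at most $p-2$. Hence both are equivalent to the largest absolute coefficient of $\psi$. All three claims follow. \qed

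\medskip
For a complex polynomial $P(y)=\sum_{i=2}^pT_i[y,\dots,y]$ with symmetric tensors $T_i$, let $\|P\|^2$ be the sum of the squared moduli of all entries of $T_2,\dots,T_p$. This is a Hilbert norm, and $\|P\circ U\|=\|P\|$ for unitary $U$. For real $P$ and $Y\ge1$, polarization and the Cauchy--Schwarz inequality give
\begin{equation}\label{norm}
\|P\|\le Cn^{p/2}\max_{|y|\le1}|P(y)|,\qquad
\max_{|y|\le Y}\|\nabla^iP(y)\|\le C\|P\|Y^p\quad(i\ge0).
\end{equation}
Here $y$ is real, $|y|$ is the Euclidean norm, and derivatives carry the operator norm. We also need two known results.

\begin{theorem}\label{fr}
({\bf Matrix Fej\'er--Riesz theorem, \cite{ros,wm}}) Let $\Gamma(\vartheta)$ be a matrix trigonometric polynomial that is Hermitian positive definite for every $\vartheta$. There is a unique matrix polynomial $A(w)$, invertible for $|w|\le1$ and with $A(0)$ positive definite, such that $\Gamma(\vartheta)=A(e^{i\vartheta})A(e^{i\vartheta})^*$.
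\end{theorem}

If $\Gamma$ is real and even, then $\overline{A(\bar w)}$ is another such factor. In that case $A$ has real coefficients.

\begin{theorem}\label{kls}
({\bf Theorem 4.1, \cite{kls}}) Let the uniform distribution on a convex body $K\subset\R^n$ have mean $\bar y$ and covariance matrix $\Sigma$. Then $(y-\bar y)^T\Sigma^{-1}(y-\bar y)\le(n+1)^2$ for all $y\in K$.
\end{theorem}

\section{A randomly damped Newton-type step for the $(MOP)$}\label{secmeth}

At $x\in M$ we use the subproblem of \cite{ansary}:
\begin{gather*}
P(x):\quad\min_d\ Q(x,d),\qquad Q(x,d)=\max_{j\in\Lambda_m}Q_j(x,d),\\
Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^T\nabla^2f_j(x)d+g_j(x+d)-g_j(x).
\end{gather*}
Its optimal value is denoted by $t(x)$. For $m=1$ and $g_1=0$ its solution is the classical Newton direction.

\begin{lemma}\label{sub}
If $x\in M$ is regular, then $P(x)$ has a solution and $t(x)\le-c\,u(x)$.
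\end{lemma}
\noindent{\bf Proof:} The set $\{d:Q(x,d)\le0\}$ is closed and convex and contains $0$. If it is unbounded, it contains a ray $\{\tau e:\tau\ge0\}$. Since $g_j$ has an affine minorant, this forces $e^T\nabla^2f_j(x)e=0$, so $e\in N_j$ for all $j$. Then $F_j(x+\tau e)-F_j(x)=Q_j(x,\tau e)\le0$, which contradicts the boundedness of $M$. So a solution exists.

For any $y$ and $\theta\in(0,1]$, convexity of $g_j$ gives
$$Q_j(x,\theta(y-x))\le\theta\big(F_j(y)-F_j(x)-D_{j,x}(y-x)\big)+\tfrac{\theta^2}2(y-x)^T\nabla^2f_j(x)(y-x).$$
By Lemma \ref{poly}(a), the right side is at most $\theta(F_j(y)-F_j(x))$ for a small constant $\theta$. Take the maximum over $j$ and then the infimum over $y$. \qed

\medskip
Let $d$ solve $P(x)$ and suppose $t(x)<0$. The Armijo step length $\bar\alpha$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
\begin{equation}\label{arm}
F_j(x+\alpha d)\le F_j(x)+\beta\alpha t(x)\qquad\mbox{for all }j\in\Lambda_m.
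\end{equation}

\begin{lemma}\label{short}
Let $x\in M$ be regular with $t(x)<0$. Then $\bar\alpha$ exists, and (\ref{arm}) holds for all $\alpha\in[0,\bar\alpha]$. If $\bar\alpha<1$ and $s=\bar\alpha d$, then for some $j$,
\begin{equation}\label{block}
s^T\nabla^2f_j(x)s\le C\bar\alpha D_{j,x}(s),\qquad D_{j,x}(s)\ge c\,\bar\alpha\,u(x).
\end{equation}
If $u(x)>\epsilon$, then $D_{j,x}(\bar\alpha d)\le C_1\rho\,u(x)$ for every $j$, where $C_1$ depends only on $p$.
\end{lemma}
\noindent{\bf Proof:} For $\alpha\in(0,1]$, convexity of $g_j$ gives
$$F_j(x+\alpha d)-F_j(x)\le\alpha\big(t(x)-\tfrac12d^T\nabla^2f_j(x)d\big)+D_{j,x}(\alpha d).$$
The last term is $O(\alpha^2)$, so $\bar\alpha$ exists. Convexity of $F_j$ gives (\ref{arm}) on $[0,\bar\alpha]$. If $\bar\alpha<1$, some $j$ violates (\ref{arm}) at $\bar\alpha/r$, and hence
$$D_{j,x}(s/r)>\frac{\bar\alpha}r\Big((1-\beta)|t(x)|+\tfrac12d^T\nabla^2f_j(x)d\Big).$$
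Lemmas \ref{poly}(b) and \ref{sub} now give (\ref{block}).

Finally, $F(x+s)\le F(x)$ and $F(x+\frac s2)\le F(x)$ for $s=\bar\alpha d$. By Lemma \ref{poly}(c) and convexity of $g_j$, we get $D_{j,x}(s)\le C_1(F_j(x)-F_j(x+\frac s2))\le C_1\rho\,u(x)$. \qed

\medskip
Next we define the random factor. For $h\in(0,\frac12]$ put $q=1-h$ and
\begin{equation}\label{xi}
\xi=\frac{h^2}{1+q^2-2q\cos\vartheta},\qquad\vartheta\mbox{ uniform on }[-\pi,\pi].
\end{equation}
Then $0<\xi\le1$, and $1/\xi$ has the arcsine distribution on $[1,(2-h)^2/h^2]$. The Poisson integral formula gives $\E\xi=h/(2-h)$. We shall use the fact that $\xi=\zeta(e^{i\vartheta})$, where
$$\zeta(w)=\frac{h^2w}{(w-q)(1-qw)},\qquad\zeta(0)=0.$$

For the rest of this section, $f$ is one convex polynomial of degree at most $p$ on $\R^n$. For $\eta>0$ and real invertible matrices $A$, define
$$\Phi(x,\eta,A)=\eta^{-2}\|D_x\circ A\|^2-\log|\det A|,\qquad V(x,\eta)=\inf_A\Phi(x,\eta,A).$$
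The potential $V$ is nonincreasing in $\eta$. It is used only in the analysis.

\begin{lemma}\label{range}
If $\nabla^2f(x)\succeq\sigma I$ with $\sigma>0$, then $V(x,\eta)\ge\frac n2\log\frac\sigma{2\eta}$. If $\|\nabla^2f\|\le L$ on a ball of radius $R_0$ containing $x$, and $\eta\le2LR_0^2$, then $V(x,\eta)\le\frac n2\log\frac{2Ln^{p/2}}\eta+C$.
\end{lemma}
\noindent{\bf Proof:} Let $\mu_i$ be the eigenvalues of $A^T\nabla^2f(x)A/(2\eta)$. Keeping only the quadratic part of $D_x$,
$$\Phi(x,\eta,A)\ge\sum_i\big(\mu_i^2-\tfrac12\log\mu_i\big)+\tfrac12\log\det\frac{\nabla^2f(x)}{2\eta},$$
and the sum is positive. This proves the first bound.

For the second, equivalence of norms along lines gives $\|\nabla^2f\|\le CL$ on the concentric ball of radius $2R_0$. So $D_x(y)\le CL|y|^2$ for $|y|\le R_0$. Take $A=\lambda I$ with $\lambda^2=\eta/(2Ln^{p/2})\le R_0^2$. By (\ref{norm}), $\|D_x\circ A\|\le C\eta$. \qed

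\medskip
For a point $x$ with $\nabla^2f(x)\succ0$, a vector $s$, and $\xi$ as in (\ref{xi}), define the {\it gain}
\begin{equation}\label{G}
G=\E\,V(x+\xi s,\eta)-V(x,\eta)+2nph .
\end{equation}
The next theorem shows that $G\ge0$. It also shows that a small gain forces the Taylor polynomials at nearby points of the line to be almost linearly equivalent.

\begin{theorem}\label{mean}
The gain is finite and nonnegative. Moreover, there are real invertible matrices $A_\tau$, $|\tau|\le h^3/8$, such that
\begin{equation}\label{cert}
\Phi(x,\eta,A_0)\le V(x,\eta)+G+1,\qquad
\|D_{x+\tau s}\circ A_\tau-D_x\circ A_0\|\le\eta h\sqrt{G+1}.
\end{equation}
\end{theorem}
\noindent{\bf Proof:} The function $V(\cdot,\eta)$ is bounded above on the segment $[x,x+s]$. Fix a real number $v>\E\,V(x+\xi s,\eta)$.

By orthogonal invariance, $\Phi$ depends on $A$ only through $AA^T$. Also, $V$ is the decreasing limit of minima of $\Phi$ over finite subsets of a countable dense set of matrices. By monotone convergence there is an even measurable function $\Gamma(\vartheta)$, taking finitely many real positive definite values, such that
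\begin{equation}\label{sel}
\E\,\Phi\big(x+\xi s,\eta,\Gamma(\vartheta)^{1/2}\big)<v.
\end{equation}
The Fej\'er means of $\Gamma$ are real even trigonometric polynomials. They take values in the convex hull of the values of $\Gamma$ and converge to $\Gamma$ almost everywhere. By dominated convergence, we may assume in (\ref{sel}) that $\Gamma$ is such a polynomial. Let $A(w)$ be its factor from Theorem \ref{fr}. It has real coefficients, and $A(e^{i\vartheta})=\Gamma(\vartheta)^{1/2}U(\vartheta)$ with $U(\vartheta)$ unitary.

Put
$$b(w)=\frac{q-w}{1-qw},\qquad\hat A(w)=b(w)^pA(w),\qquad P^w=\eta^{-1}D_{x+\zeta(w)s}\circ\hat A(w).$$
Here $D$ is extended to complex arguments as a polynomial. The only pole of $\zeta$ in the closed unit disc is the simple pole at $q$. The coefficients of $D_{x+\zeta s}$ have degree at most $p-2$ in $\zeta$, and $b(q)=0$. Hence $P^w$ is holomorphic on the closed disc. Write $P^w=\sum_{i\ge0}P_iw^i$ and $S=\sum_{i\ge1}\|P_i\|^2$.

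On the unit circle $|b|=1$, and $\log|\det A(w)|$ is harmonic in the disc. By unitary invariance and Parseval's identity, the left side of (\ref{sel}) equals $\|P^0\|^2+S-\log|\det A(0)|$. Put $A_0=\hat A(0)=q^pA(0)$. Since $\log(1/q)\le2h$, we obtain
$$\Phi(x,\eta,A_0)+S<v+2nph .$$
The left side is at least $V(x,\eta)$, which is finite by Lemma \ref{range}. As $v$ was arbitrary, $G$ is finite and nonnegative.

Now take $v=\E\,V(x+\xi s,\eta)+1$. This gives the first inequality in (\ref{cert}), and also $S\le G+1$. On the real interval $|w|\le h/4$, the matrix $\hat A(w)$ is real and invertible, and $\zeta$ is real and continuous. The values $\zeta(\pm h/4)$ have opposite signs and modulus at least $(8/9)^2h^3/4>h^3/8$. So each $|\tau|\le h^3/8$ equals $\zeta(w)$ for some such $w$, with $w=0$ for $\tau=0$. Set $A_\tau=\hat A(w)$. By the Cauchy--Schwarz inequality, $\|P^w-P^0\|\le h\sqrt S$. \qed

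\medskip
The following theorem is the central estimate. It says that the gain is large if the Hessian misses most of the curvature along a short initial part of the step.

\begin{theorem}\label{gain}
Let $\nabla^2f(x)\succ0$. Suppose that some $\lambda\in(0,h^3/8]$ satisfies
$$D_x(\lambda s)=\eta,\qquad\lambda^2s^T\nabla^2f(x)s\le h^2\eta .$$
Then $\log(1/h)\le a_1p^2(G+\log n)+C$, where $a_1$ is an absolute constant.
\end{theorem}
\noindent{\bf Proof:} Take the matrices of Theorem \ref{mean} and put
$$P=\eta^{-1}D_x\circ A_0,\qquad K=\{y:P(y)\le1\},\qquad X=ne^{G+2}.$$
The polynomial $P$ is convex and nonnegative, and $P(0)=0$. In this proof, $A\lesssim B$ means $A\le CX^{a'p^2}B$ with an absolute constant $a'$.

{\it Step 1: $P$ and $K$ are well scaled.} We have $\Phi(x,\eta,A_0/2)\ge V(x,\eta)$. With (\ref{cert}), this gives $\frac{15}{16}\|P\|^2\le n\log2+G+1$. Hence $\|P\|^2\le X$.

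Suppose $P(Re)\le1$ for a unit vector $e$ and some $R>0$. By Lemma \ref{poly}(b), $P(\pm Re)\le C$. Convexity and $P\ge0$ give
$$\pm R\,\nabla P(y)^Te\le P(\pm Re)+\nabla P(y)^Ty .$$
So by (\ref{norm}), $|\nabla P(y)^Te|\le CX^{p+2}/R$ for $|y|\le X$. Let $E=I+(X-1)ee^T$. Then $|P(Ey)-P(y)|\le CX^{p+3}/R$ for $|y|\le1$, and so $\|P\circ E-P\|\le CX^{2p+3}/R$.

Fix $R=C'X^{2p+4}$ with a large constant $C'$. Then $\|P\circ E\|^2<\|P\|^2+1$, and
$$\Phi(x,\eta,A_0E)<\Phi(x,\eta,A_0)+1-\log X\le V(x,\eta).$$
This is impossible. Therefore $K$ lies in the ball of radius $R$ about $0$. By (\ref{norm}), all derivatives of $P$ are $\lesssim1$ on the ball of radius $2R$.

{\it Step 2: the gradient hardly moves along the line.} Let $z=\lambda A_0^{-1}s$. Then $P(z)=1$, so $1\lesssim|z|\le R$. Also $z^T\nabla^2P(0)z\le h^2$. Since $\nabla^2P(0)\succeq0$, it follows that $|\nabla^2P(0)z|\lesssim h$.

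The function $\phi(y)=z^T\nabla^2P(y)z$ is nonnegative, and $\phi(0)\le h^2$. Expand it at a point at distance $h$ from $0$ in the direction $-\nabla\phi(0)$. This gives $|\nabla\phi(0)|\lesssim h$, that is, $|\nabla^3P(0)[z,z,\cdot]|\lesssim h$. Taylor's formula for $\nabla P$ now yields
\begin{equation}\label{grad}
|\nabla P(\tau z)|\lesssim h+|\tau|^3,\qquad 0\le P(\tau z)\le\tau\nabla P(\tau z)^Tz\lesssim h+|\tau|^3\qquad(|\tau|\le1).
\end{equation}

{\it Step 3: two sets close to $K$.} For $|\tau|\le1$ put
\begin{gather*}
P_{(\tau)}(y)=P(\tau z+y)-P(\tau z)-\nabla P(\tau z)^Ty,\\
K_\tau=\{y:P_{(\tau)}(y)\le1\},\qquad B_\tau=A_0^{-1}A_{\tau\lambda}.
\end{gather*}
By (\ref{cert}), $\|P_{(\tau)}\circ B_\tau-P\|\le h\sqrt{G+1}$. Together with (\ref{norm}) and (\ref{grad}), this gives a number $Z\lesssim1$ such that, for $y\in2K$,
$$|P_{(\tau)}(B_\tau y)-P(y)|\le\delta,\qquad|P_{(\tau)}(y-\tau z)-P(y)|\le\delta,\qquad\delta:=Z(h+|\tau|^3).$$

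Suppose that $\delta\le1/(4n^2)$. By convexity, $P\le1-\delta$ on $(1-\delta)K$, and $P\ge1+2\delta$ on the boundary of $(1+2\delta)K$. So each of the convex sets $B_\tau^{-1}K_\tau$ and $K_\tau+\tau z$ contains $(1-\delta)K$ and is contained in $(1+2\delta)K$.

{\it Step 4: an affine invariant.} For a convex body $K'$ and a point $v$, let
$$\Theta(K',v)=\mathrm{vol}(K')^{-n-2}\det\int_{K'}(y-v)(y-v)^T\,dy .$$
This number is unchanged when one invertible affine map is applied to both $K'$ and $v$. The volume and the determinant are both monotone under inclusion. With $\gamma=\big(\frac{1+2\delta}{1-\delta}\big)^{n(n+2)}$, Step 3 therefore gives
$$\gamma^{-1}\Theta\Big(K,\frac{\tau z}{1-\delta}\Big)\le\Theta(K_\tau+\tau z,\tau z)=\Theta(B_\tau^{-1}K_\tau,0)\le\gamma\,\Theta(K,0).$$
Let $\bar y$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and write $|y|_*^2=y^T\Sigma^{-1}y$. Then $\Theta(K,v)=\mathrm{vol}(K)^{-2}\det\Sigma\,(1+|v-\bar y|_*^2)$. Hence
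$$1+\Big|\frac{\tau z}{1-\delta}-\bar y\Big|_*^2\le\gamma^2(1+|\bar y|_*^2).$$
The number $\delta$ is the same for $\tau$ and $-\tau$. Average the two inequalities, and apply Theorem \ref{kls} to the point $0\in K$. This gives
$$\tau^2|z|_*^2\le(\gamma^2-1)(1+|\bar y|_*^2)\le Cn^4\delta .$$
Since $\Sigma\preceq R^2I$ and $1\lesssim|z|$, we conclude that
$$\tau^2\lesssim h+|\tau|^3 .$$
The same inequality is trivial when $\delta>1/(4n^2)$, so it holds for all $|\tau|\le1$. The choice $\tau=h^{1/3}$ gives $h^{-1/3}\lesssim1$. Taking logarithms proves the theorem. \qed

\section{Algorithm and convergence analysis}\label{secalg}

\begin{algorithm}\label{alg}(Randomly damped Newton-type proximal gradient method)
\begin{enumerate}
\item[Step 1] Choose a regular point $x^0$ and $\beta,r\in(0,1)$. Set $k=0$.
\item[Step 2] Find a solution $d^k$ of $P(x^k)$. If $t(x^k)=0$, stop.
\item[Step 3] Find the Armijo step length $\bar\alpha_k$ from (\ref{arm}).
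\item[Step 4] Set $h_k=\frac12\bar\alpha_k^{1/(4p)}$. Draw $\xi_k$ from (\ref{xi}) with $h=h_k$, using a new independent angle $\vartheta$.
\item[Step 5] Set $\alpha_k=\xi_k\bar\alpha_k$ and $x^{k+1}=x^k+\alpha_kd^k$. Increase $k$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

If $P(x^k)$ has several solutions, any measurable choice based on the past is allowed. The algorithm does not use $\kappa$, $\rho$ or $\epsilon$.

\begin{theorem}\label{main}
Suppose each $f_j$ is a convex polynomial of degree at most $p$, each $g_j$ is closed, convex and finite at $x^0$, the point $x^0$ is regular, and $M$ is bounded. Then Algorithm \ref{alg} is almost surely well defined. Let $0<\epsilon<u(x^0)$, let $T$ be the first index $k$ with $u(x^k)\le\epsilon$, and put $\mathcal L=1+\log\rho$. Then
$$\E\,T\le C\Big(mn\mathcal L^2\log\kappa+n^{ap^3}(m\mathcal L)^{ap}\log\frac{2u(x^0)}\epsilon\Big),$$
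where $a$ is an absolute constant and $C$ depends only on $p,\beta,r$.
\end{theorem}
\noindent{\bf Proof:} Write $u_k=u(x^k)$ and $s^k=\bar\alpha_kd^k$. Let $\E_k$ denote expectation conditional on everything that precedes the drawing of $\xi_k$.

Suppose $x^k\in M$ is regular. The determinant of $\nabla^2f_j(x^k+\tau s^k)$ on $N_j^\perp$ is then a nonzero polynomial in $\tau$. As $\xi_k$ has a density, $x^{k+1}$ is almost surely regular. It lies in $M$ by Lemma \ref{short}. So the algorithm is well defined. By Lemma \ref{sub}, it does not stop before time $T$.

Fix a threshold
$$h_0=\frac{c_0}{mn^{1+2a_1p^2}\mathcal L^2},$$
where $c_0=c_0(p,\beta,r)$ is a small constant. Call an iteration $k<T$ {\it long} if $h_k>h_0$, and {\it short} otherwise. For a fixed integer $k_*$, let $\nu_{\rm long}$ and $\nu_{\rm short}$ count these iterations among $k<T_*:=\min\{T,k_*\}$.

{\it Long iterations.} From (\ref{arm}) and Lemma \ref{sub},
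$$u_{k+1}\le u_k+\beta\alpha_kt(x^k)\le(1-c\alpha_k)u_k .$$
Since $u_k>\epsilon$ for $k<T$ and $\alpha_k\le1$, we have $\sum_{k<T}\alpha_k\le C\log(2u_0/\epsilon)$. Also $\E_k\alpha_k=(2h_k)^{4p}h_k/(2-h_k)\ge h_k^{4p+1}$. Therefore
\begin{equation}\label{long}
\E\,\nu_{\rm long}\le Ch_0^{-4p-1}\log(2u_0/\epsilon).
\end{equation}

{\it The total gain.} For each non-affine $f_j$, let $V_j$ be the potential of its restriction to $N_j^\perp$. Points and steps are projected onto that subspace, whose dimension is at most $n$. Put
$$\omega_{j,k}=\min\big\{2L_jR_0^2,\ C_1\rho\max\{u_k,\epsilon\}\big\}.$$
This sequence is nonincreasing in $k$, and $\omega_{j,0}/\omega_{j,k}\le u_0/\epsilon$. For $k<T$, Lemma \ref{short} and the inclusion $[x^k,x^k+s^k]\subset\mathcal B$ give $D_{j,x^k}(s^k)\le\omega_{j,k}$.

For an integer $\ell\ge0$ let $Y_k=V_j(x^k,2^{-\ell}\omega_{j,k})$. Let $G_k^{j,\ell}\ge0$ be the gain (\ref{G}) for the data $x^k$, $s^k$, $h_k$ and $\eta=2^{-\ell}\omega_{j,k}$. Since $V_j$ is nonincreasing in $\eta$,
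$$\E_kY_{k+1}\ge Y_k+G_k^{j,\ell}-2nph_k\qquad(k<T).$$
By Lemma \ref{range}, $Y_k-Y_0\le Cn\log(2n\kappa u_0/\epsilon)$ for all $k$. This bound does not depend on $\ell$. Sum over $k<T_*$ and take expectations. Then multiply by $(1+\ell)^{-2}$ and sum over $j$ and $\ell$. Using $\sum_\ell(1+\ell)^{-2}<2$, we obtain
\begin{equation}\label{total}
\E\sum_{k<T_*}\sum_{j,\ell}\frac{G_k^{j,\ell}}{(1+\ell)^2}
\le Cmn\log\frac{2n\kappa u_0}\epsilon+4mnp\,\E\big(h_0\nu_{\rm short}+\nu_{\rm long}\big).
\end{equation}

{\it Short iterations.} Let $k$ be short, and write $x,s,h$ for $x^k,s^k,h_k$. Then $\bar\alpha_k=(2h)^{4p}<1$. Choose $j$ as in (\ref{block}); this $f_j$ is not affine. Consider the interval
$$I=\big[D_{j,x}(h^4s),\ D_{j,x}(h^3s/8)\big]\subset(0,\omega_{j,k}].$$
By convexity, the ratio of its endpoints is at least $1/(8h)$. So $I$ contains at least $c\log(1/h)$ of the numbers $2^{-\ell}\omega_{j,k}$.

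By Lemma \ref{poly}(b) and (\ref{block}), the left endpoint of $I$ is at least $ch^{8p}u_k$. Also $\omega_{j,k}\le C_1\rho u_k$. Hence each of these indices $\ell$ satisfies
$$1+\ell\le C\mathcal L\log(1/h).$$

Fix one of them and let $\eta=2^{-\ell}\omega_{j,k}$. By continuity, $\eta=D_{j,x}(\lambda s)$ for some $\lambda\in[h^4,h^3/8]$. From (\ref{block}) and Lemma \ref{poly}(b),
$$\lambda^2s^T\nabla^2f_j(x)s\le C\bar\alpha_k\lambda^{2-p}\eta\le Ch^8\eta\le h^2\eta,$$
provided $c_0$ is small. So Theorem \ref{gain} applies. Since $h\le c_0n^{-2a_1p^2}$, it gives $G_k^{j,\ell}\ge c\log(1/h)$. Adding over these indices $\ell$,
$$\sum_{j,\ell}\frac{G_k^{j,\ell}}{(1+\ell)^2}\ge\frac{c\log^2(1/h)}{C\mathcal L^2\log^2(1/h)}\ge\frac{c_2}{\mathcal L^2}.$$
The constant $c_2$ does not depend on $c_0$ once $c_0$ is small enough.

{\it The count.} Decrease $c_0$ so that $4mnp\,h_0\le c_2/(2\mathcal L^2)$. Then (\ref{total}) gives
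$$\E\,\nu_{\rm short}\le Cmn\mathcal L^2\Big(\log\frac{2n\kappa u_0}\epsilon+\E\,\nu_{\rm long}\Big).$$
Add (\ref{long}), insert the value of $h_0$, and let $k_*\to\infty$. \qed

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[(a)] For fixed $p,\beta,r$, the expectation $\E\,T$ is bounded by a polynomial in $n$, $m$, $\log\kappa$ and $\log(\Delta/\epsilon)$.
\item[(b)] If $m=1$, then $\E\,T\le C\big(n\log\kappa+n^{ap^3}\log(2\Delta/\epsilon)\big)$.
\item[(c)] Almost surely, the algorithm stops at a weakly efficient point, or all its accumulation points are weakly efficient.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof:} For (a) and (b), use $u(x^0)\le\Delta$ together with $\rho\le\Delta/\epsilon$ and $\rho=1$ respectively. For (c), Lemma \ref{sub} covers the case of stopping. Otherwise $u_k$ decreases to $0$ almost surely, and $u$ is lower semicontinuous. \qed

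\begin{corollary}
Fix $p,\beta,r$ and let $m=1$. Suppose $f_1$ is a convex polynomial of degree at most $p$ with rational coefficients, $x^0$ is rational, and $\nabla^2f_1(x^0)\succ0$. Let $g_1$ be the indicator function of a closed convex set containing $x^0$, possibly $\R^n$. Then, for $0<\epsilon<\min\{1,u(x^0)\}$, the expectation $\E\,T$ is polynomial in $\log(1/\epsilon)$ and the bit length of $(f_1,x^0)$.
\end{corollary}
\noindent{\bf Proof:} By Lemma \ref{poly}(a), $M$ lies within distance $C|\nabla f_1(x^0)|/\sigma_1$ of $x^0$. The matrix $\nabla^2f_1(x^0)$ is rational and nonsingular, and $\sigma_1\ge\det\nabla^2f_1(x^0)/\|\nabla^2f_1(x^0)\|^{n-1}$. So $\log(1/\sigma_1)$ is bounded above by a polynomial in the bit length. The same then holds for $\log R_0$, $\log L_1$, $\log\kappa$ and $\log\Delta$. \qed

\begin{note}
These results count iterations in exact real arithmetic. The subproblem need not be solved exactly. Fix $\theta\in(0,1]$, take any $d$ with $Q(x,d)\le\theta t(x)$, and use $Q(x,d)$ in place of $t(x)$ in (\ref{arm}). All the proofs remain valid, with constants that also depend on $\theta$.
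\end{note}

\section{Examples}\label{secex}

{\bf Example 1:} Theorem \ref{main} is false without Step 4. Take $m=n=1$, $g_1=0$, $f_1(x)=x^4+8x$ and $x^0=1$. All assumptions hold. We have $d^0=-1$ and $t(x^0)=-6$, and the unit step satisfies (\ref{arm}) for every $\beta$. The undamped iterate is $x^1=0$. This point is not optimal, and the subproblem $P(0)$, which is $\min_d8d$, has no solution.

\medskip\noindent
{\bf Example 2:} Problem $(P_1)$ of \cite{ansary} has
$$f_1(x)=x_1^4+x_2^4,\qquad f_2(x)=(x_1-5)^4+(x_2-5)^4,$$
and each $g_j$ is a nonnegative maximum of two convex polynomials. Neither $f_j$ is strongly convex, so the convergence theorem of \cite{ansary} does not apply. The level sets are bounded, and a point is regular exactly when $x_1,x_2\notin\{0,5\}$. Theorem \ref{main} applies from every such point. In particular, it applies almost surely to a starting point drawn uniformly from a box.

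\section{Conclusion}

For convex polynomial smooth parts of fixed degree, a bounded level set and a regular initial point, random damping gives the Newton-type proximal gradient method polynomial expected iteration complexity. Strong convexity and regularization are not needed, and conditioning enters only through an additive logarithm. Three limitations remain. The exponent of $n$ has not been optimized, and we do not know whether a bound polynomial in both $n$ and $p$ holds. For several objectives, our bound is linear in $\log(1/\epsilon)$ only when $\rho$ stays bounded. Finally, Algorithm \ref{alg} also damps unit steps, so it gives up the local quadratic rate of the undamped method on strongly convex problems.

\end{document}
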